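# A Pathwise Proof of the Critical Transport Scaling in a Two-Node Stochastic Resource System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two storage nodes start half full, are driven by independent Brownian motions of equal volatility $\sigma$, and share a link of capacity $U$ over a horizon $T_f$. Each has storage capacity $2\sigma\sqrt{T_f\ln(2/\delta)}$, where $\delta\in(0,1)$. Dey, Khatana, Mani and Salapaka proved that bang-bang transport with $U=c_pT_f^{-1/2+\epsilon}$, where $c_p>0$ and $0<\epsilon<1/2$, keeps the long-horizon failure probability at most $\delta$. We give a short proof of this theorem. One deterministic identity, taken at the last time the two levels were equal, replaces the original excursion analysis, and no stochastic calculus is used. The proof needs only $U\sqrt{T_f}\to\infty$, and it identifies the limiting failure probability. We also reprove the converse for $U\sqrt{T_f}\to0$, for every admissible policy and every $\delta\le1/4$.

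## 1. Introduction

A facility with uncertain supply and demand can protect itself by storing resources or by exchanging them with a neighbor. Exchange lets independent fluctuations offset each other, but only as fast as the link allows. For two nodes with Brownian uncertainty, Dey, Khatana, Mani and Salapaka [1] identified $1/\sqrt{T_f}$ as the critical order of the link capacity. Their main result [1, Theorem 2] says that a capacity of order $T_f^{-1/2+\epsilon}$ makes storage sized for perfect pooling sufficient in the long-horizon limit.

This article asks (i) which property of the noise makes the link balance the nodes, and (ii) what the limiting failure probability is. After rescaling, the answer to (i) is just continuity of the sample paths. This shortens the proof and also answers (ii).

### 1.1. Related Work

The model, the bang-bang policy and the use of the sum and difference of the two levels come from [1, 2]. The main work in [1] is to bound the difference. Its path is cut into epochs between zero and an intermediate level. The strong Markov property and Girsanov's theorem then bound the number of epochs and the chance of a large value in each. Finally, two levels and a time window are tuned as powers of $T_f$. This takes three lemmas and a corollary.

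The difference is a Brownian motion with bang-bang drift, which is a well-studied process. Graversen and Shiryaev [3] identify its absolute value as a reflected Brownian motion with drift. Maximal inequalities for it appear in [4, 5], and Bass and Burdzy [6, Section 5] study the corresponding Lipschitz approximation of a Brownian path. The inequalities of [4, 5] could replace the epoch analysis, but they rest on stochastic calculus and give finer information than the theorem needs. We use none of these results.

Looking back to the last zero of a path is a classical device. It underlies Skorokhod's reflection lemma [7, Section 3.6]. Combined with a bound on the oscillation of the noise, it is a standard route to state space collapse in queueing theory, in the line of work of Reiman [8]. Our contribution is to show that it suffices for the theorem of [1]. For the model and storage level of Sections 2 and 3:

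1) We prove [1, Theorem 2] using only Brownian scaling, path continuity and the reflection principle. There are no auxiliary thresholds to choose.

2) The same proof covers every capacity with $U\sqrt{T_f}\to\infty$ and gives the exact limit. It also shows that bang-bang transport with $U=c\sigma/\sqrt{T_f}$ is sufficient at every horizon once $c$ is large enough in terms of $\delta$.

3) We reprove the converse [1, Theorem 1] for all admissible policies, with the explicit range $\delta\le1/4$.

Sections 2 and 3 fix the setting. Section 4 states the results, and the appendices contain the proofs. The proof of the main theorem consists of estimate (6) and Appendices B–D.

## 2. System Model

Let $\sigma>0$, and let $W_1,W_2$ be independent standard Wiener processes. Each node has storage capacity $N$ and starts half full. For $0\le t\le T_f$, the resource levels are

$$
\begin{aligned}
X_1(t)&=\tfrac12N+\sigma W_1(t)-\int_0^t u_{12}(s)\,ds,\\
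X_2(t)&=\tfrac12N+\sigma W_2(t)+\int_0^t u_{12}(s)\,ds.
\end{aligned}\tag{1}
$$

A transport policy $u_{12}$ is *admissible* if it is a measurable process with $|u_{12}|\le U$. The *bang-bang policy* is

$$
u_{12}^\star(t)=U\operatorname{sgn}\big(X_1(t)-X_2(t)\big),\qquad \operatorname{sgn}0:=0. \tag{2}
$$

As in [1], we work with a continuous solution of (1)–(2). Our argument applies to any such solution and does not use optimality of the policy.

## 3. Problem Formulation

Fix a tolerance $\delta\in(0,1)$ and put $L:=\ln(2/\delta)$. Throughout, the storage capacity is the pooling benchmark of [1],

$$
N=N^{(\infty)}:=2\sigma\sqrt{LT_f}. \tag{3}
$$

The system fails if either node becomes empty or full:

$$
F:=\big\{|2X_i(t)-N|\ge N\ \text{ for some } i\in\{1,2\},\ t\in[0,T_f]\big\}. \tag{4}
$$

Since the paths are continuous, $F$ is the event denoted $A_1\cup A_2\cup A_3\cup A_4$ in [1]. The problem is to decide for which capacities $U=U(T_f)$ the chance constraint $\mathbb P[F]\le\delta$ holds over long horizons.

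## 4. Solution Methodology

For a continuous function $b$ on $[0,1]$ and $h\ge0$, write

$$
\|b\|:=\max_{0\le t\le1}|b(t)|,\qquad
\omega_b(h):=\max_{\substack{s,t\in[0,1]\\|t-s|\le h}}|b(t)-b(s)|.
$$

By uniform continuity, $\omega_b(h)\downarrow0$ as $h\downarrow0$.

### 4.1. Fundamental Limits

Both limiting regimes are described by the function $q(x):=\mathbb P[\|W\|\ge x]$, $x>0$, where $W$ is a standard Wiener process. The reflection principle [7, Section 2.8] states that

$$
\mathbb P\Big[\max_{0\le t\le1}W(t)\ge x\Big]=2\,\mathbb P[W(1)\ge x],\qquad x>0. \tag{5}
$$

By (5) and symmetry, the maximum and minimum of $W$ have no atoms, so $q$ is continuous. Also,

$$
q(x)\le4\,\mathbb P[W(1)\ge x]\le\frac4{\sqrt{2\pi}}\int_x^\infty\frac zx\,e^{-z^2/2}\,dz=\frac{4e^{-x^2/2}}{x\sqrt{2\pi}}.
$$

Since $e^{-L}=\delta/2$ and $\pi L>\pi\ln2>1$, this gives

$$
q(\sqrt{2L})\le\frac{\delta}{\sqrt{\pi L}}<\delta. \tag{6}
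$$

Here $q(\sqrt{2L})$ is the probability that the total resource leaves $(0,2N)$ during the horizon, that is, the failure probability under perfect pooling. Without transport, the nodes fail independently, each with probability $q(\sqrt L)$.

### 4.2. Critical Transport Capacity

Below the order $1/\sqrt{T_f}$, the link has no effect in the limit.

**Theorem 1.** *Consider (1) with storage (3) and $0<\delta\le1/4$. Suppose $U\sqrt{T_f}\to0$ as $T_f\to\infty$, and choose any admissible policy for each horizon. Then*

$$
\lim_{T_f\to\infty}\mathbb P[F]=1-\big(1-q(\sqrt L)\big)^2>\delta.
$$

The proof is in Appendix A. Taking policy (2) and $U=c_pT_f^{\xi}$ with $\xi<-1/2$ gives [1, Theorem 1], with $\delta^*=1/4$.

Above the critical order, bang-bang transport matches perfect pooling in the limit. This is the main theorem.

**Theorem 2.** *Consider (1) with storage (3), the bang-bang policy (2), and any $\delta\in(0,1)$.*

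*(a) If $U\sqrt{T_f}\to\infty$ as $T_f\to\infty$, then*

$$
\lim_{T_f\to\infty}\mathbb P[F]=q(\sqrt{2L})<\delta.
$$

*(b) There is a finite constant $c_\delta>0$, depending only on $\delta$, such that $\mathbb P[F]\le\delta$ for every $T_f>0$ and every $U\ge c_\delta\sigma/\sqrt{T_f}$.*

If $U=c_pT_f^{-1/2+\epsilon}$ with $c_p,\epsilon>0$, then $U\sqrt{T_f}=c_pT_f^\epsilon\to\infty$. Hence part (a) contains [1, Theorem 2], including the existence of the limit. Part (b) relies on the strict inequality in (6). We do not compute $c_\delta$.

Theorem 2 follows from a change of variables and a deterministic lemma. The change of variables puts the problem on the unit interval, where $U$, $\sigma$ and $T_f$ merge into one parameter.

**Proposition 1.** *Under (1)–(3), set $\lambda:=U\sqrt{2T_f}/\sigma$ and, for $0\le t\le1$,*

$$
S(t):=\frac{(W_1+W_2)(T_ft)}{\sqrt{2T_f}},\quad
B(t):=\frac{(W_2-W_1)(T_ft)}{\sqrt{2T_f}},\quad
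D(t):=\frac{(X_2-X_1)(T_ft)}{\sigma\sqrt{2T_f}}.
$$

*Then $S$ and $B$ are independent standard Wiener processes,*

$$
D(t)=B(t)-\lambda\int_0^t\operatorname{sgn}D(r)\,dr, \tag{7}
$$

*and*

$$
\big\{\|S\|\ge\sqrt{2L}\big\}\subseteq F\subseteq\big\{\|S\|+\|D\|\ge\sqrt{2L}\big\}. \tag{8}
$$

The proof is in Appendix B. It remains to show that the imbalance $D$ is small when $\lambda$ is large. This holds for every continuous driving path.

**Lemma 1.** *Let $\lambda>0$, and let $b,x$ be continuous functions on $[0,1]$ with $b(0)=0$ and*

$$
x(t)=b(t)-\lambda\int_0^t\operatorname{sgn}x(r)\,dr,\qquad0\le t\le1.
$$

*Then $\|x\|\le\omega_b\big(2\|b\|/\lambda\big)$.*

The proof is in Appendix C. The bound decreases to zero as $\lambda\to\infty$, while the law of $(S,B)$ does not depend on $\lambda$. The probabilities of the two outer events in (8) therefore have the same limit, which is below $\delta$ by (6). Appendix D writes out this last step.

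## 5. Conclusion

In the symmetric two-node Brownian model with storage (3) and bang-bang transport, lengthening the horizon at fixed $U$ is equivalent to strengthening the link on a fixed interval. A strong link ends every period of imbalance quickly, and continuous noise moves little in a short time. These observations prove the pooling theorem of [1] and identify its limit. The explicit tail estimate for the imbalance, derived in [1] as an intermediate step, is not needed.

## Appendix A. Proof of Theorem 1

Put

$$
M:=\max_{i=1,2}\ \max_{0\le t\le T_f}\frac{|W_i(t)|}{\sqrt{T_f}},\qquad \mu:=\frac{U\sqrt{T_f}}{\sigma}.
$$

An admissible policy shifts each level by at most $UT_f$, and $N/2=\sigma\sqrt{LT_f}$. Hence

$$
\{M\ge\sqrt L+\mu\}\subseteq F\subseteq\{M\ge\sqrt L-\mu\}.
$$

By scaling and independence, $\mathbb P[M\ge x]=1-(1-q(x))^2$ for all $x>0$ and all $T_f$. Since $q$ is continuous and $\mu\to0$, the limit is as stated.

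To compare it with $\delta$, we use the square-and-disc argument of Pólya [9]. On $\{M<\sqrt L\}$, the standard Gaussian vector $(W_1(T_f),W_2(T_f))/\sqrt{T_f}$ lies in a centered square of area $4L$. The Gaussian density decreases with the radius. The square therefore has at most the probability of the centered disc of equal area, which is $1-e^{-2L/\pi}$. Thus

$$
\mathbb P[M\ge\sqrt L]\ge e^{-2L/\pi}=(\delta/2)^{2/\pi}>(\delta/2)^{2/3}\ge\delta,
$$

where the last inequality is equivalent to $\delta\le1/4$. ∎

## Appendix B. Proof of Proposition 1

The pair $(S,B)$ is an orthogonal image of the standard planar Wiener process $t\mapsto(W_1(T_ft),W_2(T_ft))/\sqrt{T_f}$, so it is again one. Subtracting the equations in (1) and inserting $u_{12}^\star(T_fr)=-U\operatorname{sgn}D(r)$ gives (7), with coefficient $2UT_f/(\sigma\sqrt{2T_f})=\lambda$.

Adding the equations in (1) gives $(X_1+X_2)(T_ft)-N=\sigma\sqrt{2T_f}\,S(t)$. Hence

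$$
2X_i(T_ft)-N=\sigma\sqrt{2T_f}\,\big(S(t)+(-1)^iD(t)\big),\qquad i=1,2.
$$

Now $N=\sigma\sqrt{2T_f}\sqrt{2L}$ and $\max(|S-D|,|S+D|)=|S|+|D|$. So $F$ occurs exactly when $|S(t)|+|D(t)|\ge\sqrt{2L}$ for some $t\in[0,1]$. This implies (8). ∎

## Appendix C. Proof of Lemma 1

Fix $t$ with $x(t)\ne0$. Since $x$ is continuous and $x(0)=0$, it has a last zero $s$ before $t$, and its sign is constant on $(s,t]$. Thus $b(t)-b(s)=x(t)+\lambda(t-s)\operatorname{sgn}x(t)$. Taking absolute values,

$$
|x(t)|+\lambda(t-s)=|b(t)-b(s)|. \tag{9}
$$

Dropping the first term on the left gives $t-s\le2\|b\|/\lambda$. Dropping the second instead gives

$$
|x(t)|\le|b(t)-b(s)|\le\omega_b\big(2\|b\|/\lambda\big).\qquad∎
$$

## Appendix D. Proof of Theorem 2

For $\lambda>0$, define on the fixed pair $(W_1,W_2)$, restricted to $[0,1]$, the event

$$
E_\lambda:=\Big\{\|W_1\|+\omega_{W_2}\big(2\|W_2\|/\lambda\big)\ge\sqrt{2L}\Big\}.
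$$

By (7), Lemma 1 applies path by path with $(b,x)=(B,D)$. For every $T_f$, the pair $(S,B)$ has the same law as $(W_1,W_2)$ on $[0,1]$. Hence (8) yields

$$
q(\sqrt{2L})\le\mathbb P[F]\le\mathbb P[E_\lambda],\qquad\lambda=U\sqrt{2T_f}/\sigma. \tag{10}
$$

The paths of $W_2$ are uniformly continuous on $[0,1]$. So, as $\lambda\uparrow\infty$, the events $E_\lambda$ decrease to $\{\|W_1\|\ge\sqrt{2L}\}$, and $\mathbb P[E_\lambda]\downarrow q(\sqrt{2L})$. Together with (10) and (6), this proves (a).

For (b), the strict inequality in (6) gives a $\lambda_\delta>0$, depending only on $\delta$, such that $\mathbb P[E_\lambda]\le\delta$ for all $\lambda\ge\lambda_\delta$. By (10), we may take $c_\delta=\lambda_\delta/\sqrt2$. ∎
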